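# Statistical Nonlinear Destriping of Pushbroom-Type Images: Asymptotically Optimal Self-Calibration for Stationary Mixing Scenes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the asymptotic limit of precision of pushbroom calibration from a single unquantized image, and shows that it is reached without training data. The detectors may have linear, affine, or arbitrary strictly increasing responses. The scene is a stationary field of unknown law, $\rho^*$-mixing along-track, whose row histograms converge to its marginal law. It has finite moments of all orders in the first two cases and a continuous marginal law in the third. As the numbers $R$ of rows and $C$ of columns grow, at any relative speed, the minimax mean square error of an oracle who knows the scene law is $(V+o(1))/R$. An estimator that does not know this law attains the same constant $V$. It corrects moment or histogram matching by a ridge regression on counts of local patterns, in $O(RC\log R)$ operations. The constant is identified for a class of convex Markov fields and vanishes for a class of occlusion scenes.**

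***Index Terms*—Adaptive estimation, calibration, histogram matching, image restoration, minimax risk, random fields.**

## I. Introduction

EACH column of a pushbroom image is recorded by its own detector, so that differences between detectors appear as stripes. Self-calibration seeks to correct the responses from the striped image alone. How precise can this be, and how much is lost for want of training data?

The classical statistical methods equalize the moments [1] or the histograms [2], [3] of the columns. They need no scene model, but they ignore spatial structure. Carfantan and Idier [4] exploited that structure through a Markov prior. For linear detectors, they proved consistency when differences of neighboring log-radiances have an even unimodal density. They also pointed out that their guarantees do not survive the addition of unknown offsets. An algorithm for affine responses, based on a simplified posterior likelihood, was later given in [5]. Variational [6] and learned [7] methods rely on other models of the scene. To our knowledge, none of these methods has been shown to reach the best possible precision on scenes of unknown law.

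The closest theoretical results come from statistics. For independent observations, location parameters can often be estimated as well as if the error density were known [8], [9], and the limiting risk of the best invariant estimator is known without smoothness assumptions [10]. With monotone responses, calibration amounts to estimating marginal distribution functions. For independent samples, a *known* smooth copula allows one to improve on the empirical distribution functions [11], and a known nonsmooth copula may improve the rate [12]. Universal denoisers use pattern counts to compete with an oracle [13], but for a known memoryless channel.

Here the dependence is unknown, no density is assumed, and the number of unknown functions tends to infinity. Under the assumptions of Section II-B, we prove that self-calibration loses nothing at order $1/R$ against any method that knows the scene law. For affine detectors, this gives a joint estimator of gains and offsets that is asymptotically optimal and has no local minima. For monotone detectors, it shows that local ordinal patterns, in the sense of [14], contain all that can be known at this order about the error of histogram matching.

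Section II states the problem. The estimator is defined in Section III, and its cost is given in Section IV. Section V proves its optimality, and Section VI evaluates the optimal constant. Technical lemmas are gathered in the Appendix.

## II. Problem Statement

### A. Image Formation and Detector Models

The scene $U=(U_{r,c})$ is a strictly stationary field on $\mathbb Z^2$. The data are

$$Y_{r,c}=f_c(U_{r,c}),\qquad 1\le r\le R,\quad 1\le c\le C.$$

A response common to all detectors cannot be identified blindly, so the scene is normalized. We consider three models.

- **(L)** $f_c(u)=u+o_c$, with $\mathrm EU_{0,0}=0$. After taking logarithms, this is the linear model of [4].
- **(A)** $f_c(u)=g_cu+o_c$ and $g_c>0$, with $\mathrm EU_{0,0}=0$ and $\mathrm EU_{0,0}^2=1$.
- **(M)** $f_c$ is any strictly increasing function, with $U_{0,0}$ uniform on $(0,1)$. Any scene with a continuous marginal law reduces to this case.

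In (L) and (A), all moments of $U_{0,0}$ are assumed finite. The responses have *tolerance* $\delta\in(0,\infty]$ if $|o_c|\le\delta$ and $|\log g_c|\le\delta$ or, in (M), if $\sup_u|f_c(u)-u|\le\delta$.

Write $\operatorname{av}$ for an average, over all pixels unless otherwise indicated. The risk of an estimator $W=W(Y)$ and the oracle risk are

$$\mathcal E(W,f)=\operatorname{av}\mathrm E(W_{r,c}-U_{r,c})^2,\qquad \mathcal E^*_\delta=\inf_W\sup_f\mathcal E(W,f).$$

The supremum is over responses of tolerance $\delta$. The infimum is taken for a fixed scene law, so $W$ may depend on that law. The oracle thus includes every method trained on independent data, however abundant.

### B. Assumptions on the Scene

Let $\rho(\ell)$ be the supremum of the correlation between square-integrable functions of two sets of rows at distance at least $\ell$. The sets may be interlaced. We use the following conditions, in which $a$ and $a_c$ are arbitrary square-integrable functions of one pixel:

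a) $\rho(\ell)\to0$ as $\ell\to\infty$ ($\rho^*$-mixing along-track);

b) $C^{-1}\sum_{c=1}^Ca(U_{0,c})\to\mathrm Ea(U_{0,0})$ in $L^2$;

c) $\operatorname{Var}\sum_ca_c(U_{0,c})\le K\sum_c\operatorname{Var}a_c(U_{0,c})$ for all finite sums.

Condition c) implies b), and is assumed only where stated. Throughout, $K$ denotes a constant that may depend on the scene law, and $\|\cdot\|_q$ is the $L^q$ norm.

### C. Matching-Based Estimators

The *matched image* $\widetilde U$ is computed column by column. In (L), the column mean is subtracted. In (A), the result is also divided by the column standard deviation, a constant column being set to zero. In (M),

$$\widetilde U_{r,c}=\frac1R\sum_{s=1}^R\Big(\mathbf 1\{Y_{s,c}<Y_{r,c}\}+\tfrac12\mathbf 1\{Y_{s,c}=Y_{r,c}\}\Big).$$

In each model, $\widetilde U$ does not depend on the responses. Its error is described by the following functions.

| Model | Indices | $e_j(u)$ | $m_j(u)$ |
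|---|---|---|---|
| (L) | $j=1$ | $1$ | $-u$ |
| (A) | $j=1,2$ | $1,\ u$ | $-u,\ (1-u^2)/2$ |
| (M) | $j\ge1$ | $\sqrt2\sin\pi ju$ | $\sqrt2\cos(\pi ju)/(\pi j)$ |

Sums over $j$ are always restricted to these indices. The variables $e_j(U_{0,0})$ are orthonormal, the $m_j(U_{0,0})$ are centered, and $m_j'=-e_j$. Put

$$\mu_{c,j}=m_j(U_{0,c}),\qquad M_{c,j}=\frac1R\sum_{r=1}^Rm_j(U_{r,c}).$$

Under a), and for $2\le J\le R^{1/3}$, Lemma 2 gives

$$\widetilde U_{r,c}-U_{r,c}=\sum_{j\le J}e_j(\widetilde U_{r,c})M_{c,j}+\varepsilon_{r,c},\qquad \operatorname{av}_r\mathrm E\varepsilon_{r,c}^2\le\frac K{JR}.\tag{1}$$

To improve on matching, one must therefore predict the unobserved numbers $M_{c,j}$.

## III. New Estimator

### A. Local Patterns

Choose an integer $p=p(R,C)\ge2$ such that

$$p\to\infty,\qquad p=o(C),\qquad p^4=o(\log R).\tag{2}$$

For each $k\le p$, take the square of side $2k+1$ centered at $(r,c)$ and match it as if it were a whole image. Clip the resulting values to $[-p,p]$ and round them down to multiples of $2^{-p}$. These $p$ arrays form the *pattern of order $p$* at $(r,c)$. In (M), it records only orderings within the columns of the square.

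The pattern does not depend on the responses, and it determines the patterns of lower order. It lies in a set of size $n_p\le\exp(Kp^4)=R^{o(1)}$. Let $T_{r,c}\in\{0,1\}^{n_p}$ be its indicator vector. For $c\in\mathcal C=\{p+1,\dots,C-p\}$, set

$$\Phi_{r,c}=T_{r,c}-\operatorname{av}_{c'\in\mathcal C}T_{r,c'},\qquad \Phi_c=\frac1R\sum_{r=p+1}^{R-p}\Phi_{r,c}.$$

By stationarity, these vectors have mean zero whatever the scene law.

### B. Self-Trained Correction

The matched image is accurate to order $R^{-1/2}$. It can thus serve as a reference for strips of $N\ll R$ rows, whose averages fluctuate at order $N^{-1/2}$.

Let $N=\lfloor\sqrt R\rfloor$. Cut rows $p+1,\dots,R-p$ into consecutive strips of $N$ rows, discarding the remainder. Let $\Phi_c^{s}$ and $\widetilde M_{c,j}^{s}$ be the averages of $\Phi_{r,c}$ and $m_j(\widetilde U_{r,c})$ over strip $s$. With $\lambda=1/(pn_p)$, define for $j\le p$

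$$\widehat\theta_j=\arg\min_\theta\Big\{N\operatorname{av}_{s,\,c\in\mathcal C}\big(\widetilde M_{c,j}^{s}-\theta^t\Phi_c^{s}\big)^2+\lambda|\theta|^2\Big\}.\tag{3}$$

The relation learned on the strips is then applied to the full columns:

$$\widehat U_{r,c}=\widetilde U_{r,c}-\sum_{j\le p}e_j(\widetilde U_{r,c})\,\widehat\theta_j^{\,t}\Phi_c,\qquad c\in\mathcal C.\tag{4}$$

In the other columns, $\widehat U=\widetilde U$. Formula (4) applies one calibration curve to each column. In (A), this curve is affine and provides a gain and an offset. The risk of $\widehat U$ does not depend on $f$ and is written $\mathcal E(\widehat U)$.

## IV. Computation of the Estimate

The solution of (3) is

$$\widehat\theta_j=(\widehat\Sigma+\lambda\mathbf I)^{-1}\widehat b_j,\qquad \widehat\Sigma=N\operatorname{av}_{s,c}\Phi_c^{s}(\Phi_c^{s})^t,\qquad \widehat b_j=N\operatorname{av}_{s,c}\Phi_c^{s}\widetilde M_{c,j}^{s}.$$

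Matching needs at most one sort per column, and a pattern costs $O(p^3\log p)$ operations. Once the patterns have been counted in each strip, forming and solving the linear systems costs $CR^{1/2+o(1)}$. The total is $O(RC\log R)$ operations on real numbers.

## V. Convergence Properties

### A. Main Result

A variable $\xi\in L^2$ has *height* $h$ if it depends only on $h$ consecutive rows of $U$. With $\tau_r$ the shift by $r$ rows, put

$$A_n\xi=\frac1n\sum_{r=1}^n\xi\circ\tau_r,\qquad \sigma_n(\xi)^2=n\operatorname{Var}A_n\xi,\qquad \sigma(\xi)=\lim_n\sigma_n(\xi).$$

The limit exists under a), by Lemma 1. It is a Hilbert seminorm, and $\sigma(A_n\xi-\xi)=0$ by telescoping. Let $\mathcal H$ be the associated Hilbert space, with inner product $\langle\cdot,\cdot\rangle$.

An *invariant* is a square-integrable function of the matched version of a finite rectangle. The invariants form a vector space, since a matched rectangle determines the matched versions of its subrectangles. Let $\mathcal N$ be its closure in $\mathcal H$, and define

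$$v_j=\operatorname{dist}(\mu_{0,j},\mathcal N)^2,\qquad V=\sum_jv_j,\qquad V_0=\sum_j\sigma(\mu_{0,j})^2.$$

Lemma 1 and the form of the $m_j$ give

$$\sigma\Big(\sum_{c,j}a_{c,j}\mu_{c,j}\Big)^2\le K\sum_{c,j}a_{c,j}^2/j^2\tag{5}$$

for a single column, and for any finite set of columns under c). In particular, $V\le V_0<\infty$. By (1) and Lemma 2, the risk of matching is $(V_0+o(1))/R$.

*Proposition 1:* In any of the models (L), (A), and (M), assume a) and b). Let $R,C\to\infty$ at any relative speed, with $p$ satisfying (2). Then

$$\lim R\,\mathcal E(\widehat U)=\lim R\,\mathcal E^*_\infty=V,\tag{6}$$

$$\lim R\operatorname{av}\mathrm E\big(\widehat U_{r,c}-\mathrm E[U_{r,c}\mid\widetilde U]\big)^2=0.\tag{7}$$

If c) also holds, then $R\,\mathcal E^*_\delta\to V$ for every fixed $\delta>0$.

Under c), the oracle therefore gains nothing at this order from knowing, in addition, that the detectors meet a fixed tolerance.

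*Proof:* Section V-B shows that $\limsup R\,\mathcal E(\widehat U)\le V$. Section V-C shows that $\liminf R\,\mathcal E_\delta^*\ge V$ in the stated cases. Since $\mathcal E^*_\delta\le\mathcal E(\widehat U)$, the limits of the risks follow.

The estimator $U^*=\mathrm E[U\mid\widetilde U]$ has constant risk, which is at least $\mathcal E_\infty^*$. As $\widehat U$ is a function of $\widetilde U$, the mean square in (7) equals $\mathcal E(\widehat U)-\mathcal E(U^*)$. This proves (7). ■

### B. Upper Bound

Border columns contribute $O(p/(CR))=o(1/R)$ to the risk. We may thus restrict all averages to $c\in\mathcal C$. Bounds involving $R^{o(1)}$ are uniform in $c$ and in $j\le p$.

*1) Deterministic coefficients:* Let $\Sigma=\mathrm E\widehat\Sigma$. Let $b_j$ be the expectation of the vector obtained from $\widehat b_j$ by replacing $m_j(\widetilde U)$ with $m_j(U)$. By (14), for each fixed $q$,

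$$\|\Phi_c^s\|_q\le N^{-1/2}R^{o(1)},\qquad \|\Phi_c\|_q\le R^{-1/2+o(1)}.$$

By Hölder's inequality and (17), the replacement changes $\widehat b_j$ by at most $(N/R)^{1/2}R^{o(1)}$ in $L^4$.

For each $c$, the remaining summands of $\widehat b_j$ and $\widehat\Sigma$ are shifts by multiples of $N$ of variables of height $N+2p$ and $L^4$ norm at most $R^{o(1)}$. There are about $\sqrt R$ of them. Hence, by (14),

$$\|\widehat\Sigma-\Sigma\|_4+\|\widehat b_j-b_j\|_4\le R^{-1/4+o(1)}.$$

Set $\theta_j=(\Sigma+\lambda\mathbf I)^{-1}b_j$. Since $1/\lambda=R^{o(1)}$, we have $|\theta_j|\le R^{o(1)}$. Moreover,

$$\widehat\theta_j-\theta_j=(\widehat\Sigma+\lambda\mathbf I)^{-1}\big[\widehat b_j-b_j-(\widehat\Sigma-\Sigma)\theta_j\big].$$

It follows that $\|(\widehat\theta_j-\theta_j)^t\Phi_c\|_2\le R^{-3/4+o(1)}$. As $\operatorname{av}_re_j(\widetilde U_{r,c})^2\le2$, we may replace $\widehat\theta_j$ by $\theta_j$ in (4), at a root mean square cost $o(R^{-1/2})$.

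*2) From strips to full columns:* Put $\xi_{c,j}=\mu_{c,j}-\theta_j^t\Phi_{0,c}$. This centered variable has height $2p+1$. The residual $M_{c,j}-\theta_j^t\Phi_c$ has $L^4$ norm at most $R^{-1/2+o(1)}$, and it differs from $A_R\xi_{c,j}$ by at most $R^{-1+o(1)}$. Equations (1) and (18), with $J=p$, give

$$\sqrt{R\,\mathcal E(\widehat U)}\le\Big(\sum_{j\le p}\operatorname{av}_c\sigma_R(\xi_{c,j})^2\Big)^{1/2}+o(1).$$

Applying (16) at $n=R$ and at $n=N$ yields, uniformly,

$$\sigma_R(\xi_{c,j})\le(1+o(1))\,\sigma_N(\xi_{c,j})+R^{-1/8+o(1)}.$$

It remains to prove that $\limsup\sum_{j\le p}Q_j\le V$, where $Q_j=\operatorname{av}_c\sigma_N(\xi_{c,j})^2$.

*3) Approximation:* By construction, $\theta_j$ minimizes

$$\operatorname{av}_c\sigma_N(\mu_{c,j}-\theta^t\Phi_{0,c})^2+\lambda|\theta|^2.\tag{8}$$

Taking $\theta=0$ shows that $Q_j\le K/j^2$.

Now fix a function $\zeta$ of the pattern of some fixed order at the origin, and let $\zeta_c$ be its horizontal translates. For large $p$, we can write $\zeta=\theta^tT_{0,0}$ with $\lambda|\theta|^2\le\sup|\zeta|^2/p\to0$. Then $\theta^t\Phi_{0,c}=\zeta_c-\operatorname{av}_{c'}\zeta_{c'}$.

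Let $\Pi$ be the conditional expectation given the events invariant under horizontal shifts. By the mean ergodic theorem, $\operatorname{av}_{c'}\zeta_{c'}\to\Pi\zeta$ in $L^2$, and the height stays fixed. The orthogonal projection $\Pi$ commutes with $\tau_r$, and $\Pi\mu_{c,j}=0$ by b). Consequently, uniformly in $c$,

$$\sigma_N(\mu_{c,j}-\theta^t\Phi_{0,c})=\sigma_N\big((1-\Pi)(\mu_{c,j}-\zeta_c)\big)+o(1)\le\sigma(\mu_{0,j}-\zeta)+o(1).$$

Such functions $\zeta$ are dense in $\mathcal N$. Indeed, by martingale convergence, an invariant of a centered square is the $L^2$ limit of functions of the clipped and rounded version of the same matched square, and (15) applies. Thus (8) gives $\limsup Q_j\le v_j$ for each $j$. The bound $Q_j\le K/j^2$ allows summation over $j$. ■

### C. Lower Bound

The idea is that any predictor of $M_{c,j}$ available to the oracle is close to an element of $\mathcal N$.

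For a finitely supported array $t=(t_{c,j})$, write

$$d_c=\sum_jt_{c,j}e_j,\qquad u^{[t]}_{r,c}=u_{r,c}+d_c(u_{r,c}),\qquad |t|_*^2=\sum_{c,j}j^2t_{c,j}^2.$$

A bounded measurable function $\psi$ of a finite rectangle is called *regular* in the following cases.

- In (L) and (A), the map $t\mapsto\psi(u^{[t]})$ is $C^2$ on a fixed neighborhood of zero, with derivatives bounded uniformly in $u$.
- In (M), for each ordering within the columns, ties included, $\psi$ agrees with a $C^2$ function on the closed unit cube.

Let $a_{c,j}(\psi)$ be the expectation of $\partial\psi(U^{[t]})/\partial t_{c,j}$ at $t=0$. Lemma 3 states that

$$\psi(U)+\sum_{c,j}a_{c,j}(\psi)\mu_{c,j}\in\mathcal N.\tag{9}$$

*1) A Bayesian comparison:* Using auxiliary randomness independent of $U$, we construct a $\sigma$-field $\mathcal D$ for which $\widetilde U$ is measurable and

$$\mathcal E^*_\delta\ge\operatorname{av}\mathrm E\big(U_{r,c}-\mathrm E[U_{r,c}\mid\mathcal D]\big)^2.\tag{10}$$

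Furthermore, for every bounded $\mathcal D$-measurable $Z$, the function $\psi(U)=\mathrm E[Z\mid U]$ will be regular and satisfy

$$\sum_{c,j}a_{c,j}(\psi)^2/j^2\le\iota^2\|Z\|_2^2.\tag{11}$$

Here $\iota$ depends only on $\delta$ when $\delta$ is finite, and it can be made arbitrarily small when $\delta=\infty$. All densities $\pi_i$ below are squares of smooth compactly supported functions, so their Fisher information is finite.

In (L) and (A), draw the $o_c$ and the $\log g_c$ independently from densities $\pi_1$ and $\pi_2$ supported within the tolerance. Let $\mathcal D$ be generated by $Y$. Then (10) is the Bayes bound.

Replacing $u$ by $u^{[t]}$ amounts to moving $(o_c,\log g_c)$ to $(o_c+g_ct_{c,1},\ \log g_c+\log(1+t_{c,2}))$. A change of variables transfers $t$ to the prior density, so $\psi$ is regular. Differentiation gives

$$\sum_{c,j}t_{c,j}a_{c,j}(\psi)=\mathrm E[Z\Lambda_t],\tag{12}$$

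where

$$\Lambda_t=-\sum_c\Big(t_{c,1}g_c\frac{\pi_1'}{\pi_1}(o_c)+t_{c,2}\frac{\pi_2'}{\pi_2}(\log g_c)\Big).$$

In (L), $g_c=1$ and the second term is absent. The summands are independent and centered, so $\|\Lambda_t\|_2\le\iota|t|_*$, and (11) follows by duality. If $\delta=\infty$, dilating $\pi_2$ and then $\pi_1$ makes $\iota$ as small as desired.

In (M), let $L=\lceil2/\delta\rceil$, with $L=0$ if $\delta=\infty$. Draw independent thresholds $\vartheta_{c,i}$, $1\le i\le L$, with densities $\pi_i$ supported in $((i-1)/L,i/L)$. The *label* of a value $u$ in column $c$ is $\#\{i:\vartheta_{c,i}\le u\}$. Let $\mathcal D$ be generated by $\widetilde U$ and the labels of all pixels. Then (10) is Lemma 4.

For a given ordering, the probability of any labeling is a polynomial in the distribution functions of the thresholds, evaluated at the pixel values. Hence $\psi$ is regular. For small $t$, replacing $u$ by $u^{[t]}$ preserves the ordering, and it amounts to giving $\vartheta_{c,i}$ the density $\pi_i(x+d_c(x))(1+d_c'(x))$. Thus (12) holds with

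$$\Lambda_t=\sum_{c,i}\frac{(\pi_id_c)'}{\pi_i}(\vartheta_{c,i}).$$

The summands are again independent and centered. Each has variance at most $K_\delta\int_0^1(d_c^2+d_c'^2)$. This gives (11), with $\iota=0$ when $L=0$.

*2) Prediction of $M_{c,j}$:* If $\delta=\infty$, choose $\iota\le C^{-1/2}$. Let $Z$ be $\mathrm E[M_{c,j}\mid\mathcal D]$ clipped to a bounded symmetric interval, so that $\|Z\|_2\le KR^{-1/2}$. Let $\psi=\mathrm E[Z\mid U]$. Equations (5), (9), and (11) give

$$\operatorname{dist}(\psi,\mathcal N)\le K_\delta R^{-1/2}.$$

Without c), (5) holds with an extra factor $C$, which the choice of $\iota$ absorbs.

In $\mathcal H$ we have $M_{c,j}=\mu_{c,j}$, whose distance to $\mathcal N$ is $\sqrt{v_j}$ by stationarity. The variable $M_{c,j}-\psi$ has height $R$. By (15) and Jensen's inequality,

$$\sqrt{v_j}\le\sqrt{\kappa(\ell)(R+\ell)}\;\|M_{c,j}-Z\|_2+K_\delta R^{-1/2}.$$

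Take $\ell=\lceil\sqrt R\rceil$, so that $\kappa(\ell)\to1$, and let the clipping level tend to infinity. With $\Delta_{c,j}=M_{c,j}-\mathrm E[M_{c,j}\mid\mathcal D]$, we obtain

$$R\,\mathrm E\Delta_{c,j}^2\ge v_j-o(1),$$

uniformly in $c$ and $C$.

*3) Conclusion:* Fix $J\ge2$. Since $\widetilde U$ is $\mathcal D$-measurable, (1) gives

$$\mathrm E[U_{r,c}\mid\mathcal D]-U_{r,c}=\sum_{j\le J}e_j(\widetilde U_{r,c})\Delta_{c,j}+\varepsilon_{r,c}-\mathrm E[\varepsilon_{r,c}\mid\mathcal D].$$

We have $\|\Delta_{c,j}\|_4\le KR^{-1/2}$. Hence (10) and (18) imply

$$\liminf\sqrt{R\,\mathcal E^*_\delta}\ge\Big(\sum_{j\le J}v_j\Big)^{1/2}-KJ^{-1/2}.$$

Let $J\to\infty$. ■

### D. Practical Considerations

Proposition 1 needs no density, symmetry, unimodality, or rate of mixing. Conditions a)–c) hold for all stationary scenes with a finite range of dependence, and for the Markov fields of Section VI-B. Conditions a) and b) also allow long memory across-track: the rows may be independent copies of any stationary ergodic sequence.

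In (L), the argument of Section V-C applies unchanged to the Gaussian prior on log-gains used in [4], with any fixed variance. Under a) and c), the Bayes risk for that prior is therefore $(V+o(1))/R$. No choice of potential or hyperparameters can then improve on (4) at this order.

## VI. Evaluation of the Optimal Constant

For $w\in\mathcal N^\perp$, set $t_{c,j}=-\langle w,\mu_{c,j}\rangle$. By (5) and duality, $\sum_jj^2t_{c,j}^2<\infty$ for each $c$, and $|t|_*<\infty$ under c). The functions $d_c$ are thus well defined. For smooth compactly supported $\psi$, (9) gives

$$\langle w,\psi(U)\rangle=\sum_{r,c}\mathrm E\big[d_c(U_{r,c})\,\partial_{r,c}\psi(U)\big].\tag{13}$$

### A. Occlusion Scenes

*Proposition 2:* In any of the three models, assume a), b), and $\Pr(U_{0,1}=U_{0,0}\mid U_{0,0})>0$ almost surely. Then $V=0$.

*Proof:* Let $w\in\mathcal N^\perp$. Apply (13) to

$$\psi_\epsilon(u)=\epsilon\,\chi\big((u_{0,c}-u_{0,c+1})/\epsilon\big)\,a(u_{0,c}),$$

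where $a$ and $\chi$ are smooth and compactly supported, and $\chi'(0)=1$. As $\epsilon\to0$, the left side vanishes by (15). Dominated convergence gives

$$\mathrm E\big[a(U_{0,c})\,(d_c-d_{c+1})(U_{0,c})\,\mathbf 1\{U_{0,c}=U_{0,c+1}\}\big]=0.$$

Since $a$ is arbitrary, $d_c=d_{c+1}$ almost everywhere for the marginal law. Hence $t_{c,j}$ does not depend on $c$. It equals $-\langle w,C^{-1}\sum_{c=1}^C\mu_{c,j}\rangle$, which tends to zero by b) and (15). Every $\mu_{0,j}$ is therefore orthogonal to $\mathcal N^\perp$. ■

Consider, in (M), a dead leaves scene [15] made of disks of a fixed diameter larger than one pixel, with independent uniform gray levels. Then

$$V_0=\frac16\sum_{r\in\mathbb Z}\Pr\{(0,0)\text{ and }(r,0)\text{ lie on the same visible leaf}\}>0.$$

The ratio of the risk of (4) to that of histogram matching thus tends to zero.

### B. Markov Scenes

Consider the first-order energy

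$$H(x)=\sum_z\phi_0(x_z)+\sum_{z\sim z'}\phi(x_z-x_{z'}),$$

where both potentials are smooth, $\phi$ is even, $0<k_0\le\phi_0''\le k_1$, and $0\le\phi''\le k_1$. This includes the quadratic and hyperbolic priors of [4], made proper by the term $\phi_0$. Let $X$ be a weak limit of the corresponding Gibbs fields on growing tori. Let $U=F(X)$ be its normalization for the model considered.

*Proposition 3:* The field $U$ satisfies a)–c), and $v_j=\sup_t\{2t_{0,j}-I(t)\}$ over finitely supported $t$. Here, with $\gamma_c=(d_c\circ F)/F'$,

$$\begin{aligned}I(t)=\sum_c\mathrm E\Big[&\gamma_c'(X_{0,c})^2+\phi_0''(X_{0,c})\gamma_c(X_{0,c})^2\\&+\phi''(X_{0,c}-X_{1,c})\big(\gamma_c(X_{0,c})-\gamma_c(X_{1,c})\big)^2\\&+\phi''(X_{0,c}-X_{0,c+1})\big(\gamma_c(X_{0,c})-\gamma_{c+1}(X_{0,c+1})\big)^2\Big].\end{aligned}$$

*Proof:* Appendix I-E establishes a)–c). It also shows that the marginal density $q$ is positive and $C^2$, with $(-\log q)''\ge k_0$.

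In (M), we have $F'=q$. For smooth $d_c$ compactly supported in $(0,1)$, integration by parts gives

$$\int_0^1d_c'^2=\mathrm E\big[\gamma_c'^2+(-\log q)''\gamma_c^2\big]\ge\mathrm E\big[\gamma_c'^2+k_0\gamma_c^2\big].$$

In this model, we carry out the calculations below for such $d_c$ and extend them by continuity to $H_0^1(0,1)$, which contains the sine sums. In all three models, $I(t)\le K|t|_*^2$.

For $z=(r,c)$, put $s_z=\gamma_c(X_z)\partial_zH-\gamma_c'(X_z)$, and let $S_t=\sum_cs_{(0,c)}$. The variable $s_z$ is centered given all other pixels. Integration by parts gives $\mathrm E[s_z\psi]=\mathrm E[\gamma_c(X_z)\,\partial\psi/\partial x_z]$. For $z'=(r',c')$, it also gives

$$\mathrm E[s_zs_{z'}]=\mathrm E\big[\gamma_c(X_z)\gamma_{c'}(X_{z'})\,\partial_z\partial_{z'}H\big]+\mathbf 1\{z=z'\}\,\mathrm E\gamma_c'(X_z)^2.$$

Summing over rows shows that $\sigma(S_t)^2=I(t)$, that $\langle S_t,\mu_{0,j}\rangle=-t_{0,j}$, and that (13) holds with $w=S_t$.

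Let $\zeta$ be a bounded invariant of a rectangle. For small $\epsilon$, it is unchanged by $x_{r,c}\mapsto x_{r,c}+\epsilon\gamma_c(x_{r,c})$. Make this change of variables in its conditional expectation given the exterior, and differentiate at zero. The Gaussian tails of the conditional density justify the differentiation. The result is $\sum_z\mathrm E[\zeta s_z]=0$. Bounded invariants are dense in $\mathcal N$, so $S_t\in\mathcal N^\perp$.

Conversely, the array $t$ attached to any $w\in\mathcal N^\perp$ has $|t|_*<\infty$, so $S_t$ is defined as a limit in $\mathcal H$. By (13), $w-S_t$ is orthogonal to all smooth compactly supported functions of finitely many pixels. These are dense in $\mathcal H$ by (15), whence $w=S_t$.

Thus $\mathcal N^\perp$ is the closure of the $S_t$. The formula for $v_j$ is the variational expression of the squared norm of the projection of $\mu_{0,j}$ onto this space. ■

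In (L), put $\alpha=\mathrm E\phi_0''(X_{0,0})$ and $\beta=\mathrm E\phi''(X_{0,0}-X_{0,1})$. A Fourier transform in $c$ gives

$$V=\int_0^1\frac{d\nu}{\alpha+4\beta\sin^2\pi\nu}=\frac1{\sqrt{\alpha(\alpha+4\beta)}}.$$

In (M), there is a closed form for Gaussian scenes. Take $\phi_0(x)=\alpha x^2/2$ and $\phi(x)=\beta x^2/2$ with $\beta>0$, scaled to unit variance. Let $\varrho_r\ge0$ be the correlation at vertical lag $r$, and let $\varrho=\varrho_1$. Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials, and put $w_k=\mathrm E[q(X_{0,0})^2\mathrm{He}_k(X_{0,0})^2]$.

Expanding each $\gamma_c$ in this basis separates the degrees in $I$. The Fourier symbol of degree $k$ is $k+\alpha+4\beta-2\beta\varrho^k(1+\cos2\pi\nu)$. Integrate its inverse and sum over $j$ by Parseval's identity. This gives the first formula below, and the Hermite expansion of $\mathbf 1\{X\le x\}$ gives the second:

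$$V=\sum_{k\ge0}\frac{w_k}{\sqrt{(k+\alpha+4\beta)\big(k+\alpha+4\beta(1-\varrho^k)\big)}},\qquad V_0=\sum_{k\ge0}\frac{w_k}{k+1}\sum_{r\in\mathbb Z}\varrho_r^{k+1}.$$

The terms $k=0$ coincide. The identity $\mathrm E[X_z\partial_zH]=1$ reads $\alpha+4\beta(1-\varrho)=1$. Hence every other term of $V$ is smaller than $w_k/(k+1)$, whereas that of $V_0$ is at least this large.

Histogram matching is therefore strictly suboptimal even for these Gaussian scenes. Spatial correlation degrades its precision, but it improves the attainable precision on every component except the offset.

## VII. Conclusion and Perspectives

For stationary scenes satisfying a) and b), a long and wide image contains its own training set. Matching followed by one regression attains the oracle risk up to $o(1/R)$, for linear, affine, and arbitrary strictly increasing responses.

The result is asymptotic for each fixed scene law. The slow growth in (2) serves the proof, and no performance at operational image sizes is claimed. When $V=0$, both risks are $o(1/R)$, but their ratio is not determined. Quantization and long memory along-track are not covered, nor is the improper prior of [4] without the term $\phi_0$. These cases are natural subjects for further work.

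## Appendix I

Condition a) is assumed in Sections A–C.

### A. Consequences of Mixing

Choose $\ell_0$ with $\rho(\ell_0)\le1/2$, and put $\kappa(\ell)=(1+\rho(\ell))/(1-\rho(\ell))$.

*Lemma 1:* Let $\xi$ have height $h$. For $q\ge2$ and any finite set $S$ of multiples of an integer $n\ge1$,

$$\Big\|\sum_{r\in S}(\xi\circ\tau_r-\mathrm E\xi)\Big\|_q\le K_q\sqrt{(1+h/n)|S|}\;\|\xi\|_q.\tag{14}$$

The limit $\sigma(\xi)$ exists, and for $\ell\ge\ell_0$,

$$\sigma(\xi)^2\le\kappa(\ell)(h+\ell)\operatorname{Var}\xi.\tag{15}$$

There is a sequence $\eta_n\to0$, independent of $\xi$, such that for $\sqrt n\ge\max(h,\ell_0)$,

$$|\sigma(\xi)-\sigma_n(\xi)|\le\eta_n\sigma_n(\xi)+K\sqrt h\,n^{-1/4}\|\xi\|_2.\tag{16}$$

*Proof:* We use the Rosenthal inequality of [16, Th. 2.1] in the following form. If the $\xi_i$ are centered and the maximal correlation between any two disjoint subfamilies is at most $1/2$, then

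$$\mathrm E\Big|\sum_i\xi_i\Big|^q\le K_q\Big[\sum_i\mathrm E|\xi_i|^q+\Big(\sum_i\mathrm E\xi_i^2\Big)^{q/2}\Big].$$

Split $S$ into $\lceil(h+\ell_0)/n\rceil$ residue classes, apply this to each class, and add the norms. This proves (14).

Next, let centered variables $\xi_i$ depend on sets of rows at mutual distance at least $\ell$. We use the random sign argument of [17]. For any choice of signs, let $P$ and $Q$ be the sums over the positive and the negative indices. Since $2|\mathrm EPQ|\le\rho(\ell)(\mathrm EP^2+\mathrm EQ^2)$, the quantities $\mathrm E(P+Q)^2$ and $\mathrm E(P-Q)^2$ are within a factor $\kappa(\ell)$ of each other. Averaging over the signs shows that $\operatorname{Var}\sum\xi_i$ is within a factor $\kappa(\ell)$ of $\sum\operatorname{Var}\xi_i$.

Cut a long sum of shifts of $\xi$ into blocks of $n$ terms separated by gaps of $h+\ell$ terms. Apply the last observation to the blocks and (14) to the gaps. Every limit point of the sequence $\sigma_{n'}(\xi)$ then lies within $K\sqrt{h(h+\ell)/n}\,\|\xi\|_2$ of the interval with endpoints

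$$\kappa(\ell)^{\pm1/2}\Big(\frac n{n+h+\ell}\Big)^{1/2}\sigma_n(\xi).$$

Take $\ell=\lceil\sqrt n\rceil$. As $\sigma_n(\xi)$ is bounded by (14), the limit exists and (16) holds. Finally, splitting the sum into $h+\ell$ residue classes and applying the same observation to each gives (15). ■

### B. Linearization of Matching

*Lemma 2:* For $q\ge2$, uniformly in $j$,

$$\operatorname{av}_r\mathrm E\Big[|\widetilde U_{r,c}-U_{r,c}|^q+|m_j(\widetilde U_{r,c})-m_j(U_{r,c})|^q\Big]\le K_qR^{-q/2}.\tag{17}$$

For $2\le J\le R^{1/3}$, (1) holds. Moreover, the matrix $G_c=\big(\operatorname{av}_re_j(\widetilde U_{r,c})e_k(\widetilde U_{r,c})\big)_{j,k\le J}$ satisfies, in Frobenius norm,

$$\|G_c-\mathbf I\|_2\le KJ^2R^{-1/2}.\tag{18}$$

*Proof:* Drop the index $c$. By (14), $\|M_j\|_q\le K_q/(j\sqrt R)$. In (L), $\widetilde U_r-U_r=M_1$, and all claims follow.

In (A), let $s^2=1-2M_2-M_1^2$ be the column variance. Then

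$$\widetilde U_r-U_r=M_1+(1-s)\widetilde U_r,\qquad 1-s=M_2+\tfrac12\big((1-s)^2+M_1^2\big).$$

Since $|1-s|\le|1-s^2|$ and $\operatorname{av}_r\widetilde U_r^2\le1$, the remainder in (1) has mean square $O(R^{-2})$.

The event $s<1/2$ has probability smaller than any power of $1/R$. On this event $|\widetilde U_r|\le\sqrt R$, and elsewhere $|\widetilde U_r|\le2|U_r+M_1|$. Thus $\widetilde U_r$ has bounded moments, and (17) follows from Hölder's inequality. Finally, $G=\mathbf I$ unless $s=0$.

In (M), let

$$D(u)=\operatorname{av}_r\big(\mathbf 1\{U_r<u\}+\tfrac12\mathbf 1\{U_r=u\}\big)-u.$$

Then $\widetilde U_r-U_r=D(U_r)$ and $\int_0^1De_j=M_j$. For a convex function $\Theta$ and a $C^1$ function $b$ vanishing at $0$ and $1$, we claim that

$$\operatorname{av}_r\Theta\big((D-b)(U_r)\big)\le\int_0^1\Theta(D-b)\,(1+b')\,du.\tag{19}$$

Indeed, a primitive of $\Theta$ composed with $D-b$ has total increment zero on $[0,1]$. The continuous part of this increment is minus the right side of (19). By convexity, each jump contributes at least its size times the value of $\Theta$ at its midpoint. These terms add up to the left side.

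With $b=0$ and $\Theta=|\cdot|^q$, (19) and (14) give (17), the $m_j$ being $\sqrt2$-Lipschitz. With $b=D_J=\sum_{j\le J}M_je_j$ and $\Theta(x)=x^2$, they give

$$\operatorname{av}_r\mathrm E\,(D-D_J)(U_r)^2\le\mathrm E\Big[(1+\sup|D_J'|)\sum_{j>J}M_j^2\Big]\le\frac K{JR},\tag{20}$$

because $\|\sup|D_J'|\|_4\le KJ/\sqrt R$. Replacing $D_J(U_r)$ by $D_J(\widetilde U_r)$ costs at most $KJ^2/R^2$ in mean square. This proves (1).

Lastly, $e_je_k$ is bounded and $KJ$-Lipschitz. By (14) and (17), each entry of $G-\mathbf I$ has $L^2$ norm at most $KJ/\sqrt R$, which gives (18). ■

### C. Approximation of Regular Functions by Invariants

*Lemma 3:* Every regular function $\psi$ satisfies (9).

*Proof:* Match the columns on which $\psi$ depends, using rows $1,\dots,R$. Let $\zeta_R$ be $1/R$ times the sum of $\psi$ over all vertical translates of its rectangle inside the matched array. This is an invariant. Constants below may depend on $\psi$.

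In (L) and (A), let $M$ be the finite vector of the $M_{c,j}$ involved. When $|M|$ is small, $\widetilde U=U^{[t]}$ with $t=M+O(|M|^2)$. Expand each term of $\zeta_R$ to first order in $M$. The remainder is $O(|M|^2)$, and this also holds for large $|M|$ because $\psi$ is bounded.

In (M), matching preserves orderings and ties. Each term may therefore be expanded in the pixel values. By (17), the averaged remainder is $O(1/R)$ in $L^2$. By (20), replacing $\widetilde U_{r,c}-U_{r,c}$ with $\sum_{j\le J}M_{c,j}e_j(U_{r,c})$ in the linear term costs at most $K(JR)^{-1/2}$ in $L^2$.

In all models, the coefficient of $M_{c,j}$ is now an average of shifts of a bounded variable with mean $a_{c,j}(\psi)$. By (14), it is within $O(R^{-1/2})$ of that mean in $L^4$. Thus, for fixed $J\ge2$,

$$\Big\|\zeta_R-A_R\Big(\psi+\sum_{c}\sum_{j\le J}a_{c,j}(\psi)\mu_{c,j}\Big)\Big\|_2\le\frac K{\sqrt{JR}}+\frac{K_J}R.$$

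The variable on the left has height $R+O(1)$. Apply (15) and let $R\to\infty$. The argument of $A_R$ is then within $K/\sqrt J$ of $\mathcal N$. Bessel's inequality gives $\sum_ja_{c,j}(\psi)^2<\infty$, so (5) allows us to let $J\to\infty$. ■

### D. Reduction to Orderings and Labels

The use of Ramsey's theorem to make a procedure depend only on orderings is borrowed from [18]. A related minimax result for a single distribution function is in [19].

*Lemma 4:* Inequality (10) holds in model (M).

*Proof:* Fix an estimator $W$, which may be assumed to take values in $[0,1]^{RC}$, and fix $\epsilon\in(0,1)$. For each label $i\in\{0,\dots,L\}$, choose disjoint open intervals $I_{i,1}<I_{i,2}<\cdots$ inside $(i/L,(i+1)/L)$, or inside $(0,1)$ if $L=0$.

A *type* $\mathsf t$ specifies the orderings within the columns and all labels. There are finitely many types. For each type, list the classes of equal pixels within columns, first by column and then by value. Let $i_1,\dots,i_n$ be their labels.

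For integers $k_1<\dots<k_n$, let $W_{\mathsf t}(k_1,\dots,k_n)$ be the mean of $W$ when the classes receive independent uniform values in $I_{i_1,k_1},\dots,I_{i_n,k_n}$.

Ramsey's theorem states that any finite coloring of the $n$-element subsets of an infinite set is constant on the $n$-element subsets of some infinite subset. Apply it to each type in turn, after rounding $W_{\mathsf t}$. We obtain an infinite set $S\subset\mathbb N$ on which each $W_{\mathsf t}$ is, entry by entry, within $\epsilon$ of a constant image $w_{\mathsf t}\in[0,1]^{RC}$.

Choose $Q$ so large that, with probability at least $1-\epsilon$, distinct values of $U$ in the same column have distinct $\lceil QU\rceil$. Choose $k(c,l)\in S$, for $c\le C$ and $l\le Q$, strictly increasing in lexicographic order. Draw independent uniform variables $\omega_{c,l}$ on $(0,1)$.

If $u$ has label $i$ and $\lceil Qu\rceil=l$, let $f_c(u)$ be the point of $I_{i,k(c,l)}$ with relative position $(1-\epsilon)\omega_{c,l}+\epsilon u$. These random responses are strictly increasing and have tolerance $\delta$.

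Condition on $U$ and the thresholds. On the event above, the law of $Y$ is within total variation distance $RC\epsilon$ of a law used to define $W_{\mathsf t}$, with indices in $S$. The conditional mean of $W$ is thus within $(1+RC)\epsilon$ of $w_{\mathsf t}$. By Jensen's inequality,

$$\sup_f\mathcal E(W,f)\ge\operatorname{av}\mathrm E(w_{\mathsf t}-U)^2-(3+2RC)\epsilon.$$

Since $w_{\mathsf t}$ is $\mathcal D$-measurable and $\epsilon$ is arbitrary, (10) follows. ■

### E. Mixing of the Markov Fields

A density is $k_0$-strongly log-concave if it is the product of $\exp(-k_0|x|^2/2)$ and a log-concave function. This property passes to marginals and weak limits, and it implies $\operatorname{Var}f\le k_0^{-1}\mathrm E|\nabla f|^2$ [20], [21]. It therefore holds for the finite-dimensional marginals of $X$. It also holds for the conditional law of a finite set of pixels given the exterior, which is proportional to $e^{-H}$.

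The single-site conditional densities have potentials with second derivatives in $[k_0,5k_1]$. They are thus uniformly bounded, along with their first two derivatives. Their average $q$ is consequently positive and $C^2$, and $(-\log q)''\ge k_0$.

Let $f$ be a bounded centered function of a finite set $B$ of pixels, and let $f_1=\mathrm E[f\mid X_{B^c}]$. This depends only on the outer boundary $\partial B$. For a unit vector $v$ indexed by $\partial B$,

$$v\cdot\nabla f_1=-\operatorname{Cov}\big(f,\ v\cdot\nabla_{\partial B}H\mid X_{B^c}\big).$$

The gradient of $v\cdot\nabla_{\partial B}H$ with respect to $x_B$ has norm at most $4k_1$. The conditional variance inequality yields

$$|\nabla f_1|^2\le(16k_1^2/k_0)\operatorname{Var}(f\mid X_{B^c}).$$

The marginal inequality then gives $\operatorname{Var}f_1\le K(\operatorname{Var}f-\operatorname{Var}f_1)$. Hence $\|f_1\|_2\le r_0\|f\|_2$, with $r_0<1$ independent of $B$.

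Repeat the argument with $f_1$ and $B\cup\partial B$, and so on. Functions of finite sets at lattice distance at least $\ell$ have correlation at most $r_0^\ell$. Approximation in $L^2$ extends this to infinite sets and proves a). Summability of $r_0^{|c|}$ proves c), and hence b). ■
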